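# An elementary derivation of the certainty condition for synapses in threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The activity of a neural network rarely determines its connectivity, but it can force particular synapses to exist. Biswas and Fitzgerald found exactly when this happens in threshold-linear networks with orthonormal activity patterns and bounded weights. Their certainty condition is a short formula, yet existing approaches to it go through an optimization over cone angles or a general theory of constrained norm minimization. Here we derive the full condition from one application of the Cauchy–Schwarz inequality and one explicit ray of weight vectors. The argument uses no calculus or optimality conditions, and it also gives the smallest strength that a certain synapse can have. Applied to noisy responses, it shows that a formula previously proposed as a small-error approximation is a rigorous bound.

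## I. INTRODUCTION

Very different sets of synaptic weights can produce nearly the same neural activity [1]. A reliable anatomical prediction should therefore hold in every network that fits the measurements. Biswas and Fitzgerald made this idea precise for the steady states of threshold-linear networks [2]. They called a synapse *certain* if it is nonzero in all norm-bounded solutions. Their main theorem says that, for orthonormal presynaptic patterns, a synapse is certain exactly when the magnitude of the postsynaptic response exceeds an explicit critical value.

The derivation in Appendix A of Ref. [2] has several stages. It describes the synapse by four angles and first solves the case without unconstrained dimensions, by comparing a cone angle with the angle to an orthant. It then slices the general solution space, optimizes the cone angle over slices by differentiation, checks that the optimum is allowed, and converts the answer into projections. Biswas, Li, Chalyshkan, Kubo and Fitzgerald later developed a tensor formalism that also covers correlated patterns [3]. There one seeks the smallest solution in which the synapse vanishes. This becomes a linear problem once one knows which silent responses sit at threshold, and a mixed system of dual bases is used to check that choice.

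Here we bound the synaptic weight directly. The weight is a sum with one term per dimension. We discard the terms that can only support its sign, bound the remaining unknown terms together, and write down weights that attain the bound. There is no slicing and no minimization problem to solve.

The ingredients have precedents. Ref. [2] gives a heuristic version of this argument for a single semi-constrained or unconstrained dimension. It also uses a sign split to compute the angle to the orthant, and it interprets its final formula by sorting semi-constrained dimensions into effectively constrained and effectively unconstrained ones. Bounding a linear function over a ball is the "ball test" of safe screening [4, 5], and splitting a vector by signs is the simplest case of Moreau's decomposition [6]. Our contribution is to apply these steps once, to the weight itself, so that they make up the whole proof. We assume no result from these works.

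Section II carries out the argument in a toy problem. Section III describes the solution space, Section IV states the general condition, and Section V adds noise. Section VI discusses the scope of the method. The complete proof of the certainty condition is in Appendix A, and the noise bounds are proved in Appendix B.

## II. A FOUR-INPUT TOY PROBLEM

Suppose that a neuron with transfer function $\Phi(s)=\max(0,s)$ receives four inputs through weights $\vec w$, with $|\vec w|\le W$. Consider the orthonormal patterns

$$
\vec z_1=\tfrac12(1,1,1,1),\quad \vec z_2=\tfrac12(1,-1,1,-1),\quad \vec z_3=\tfrac12(-1,-1,1,1),\quad \vec z_4=\tfrac12(1,-1,-1,1).
$$

The neuron responds to the first pattern at rate $y$, where $0<y\le W$. It is silent for the second and third, and the fourth is never presented. The drives $\eta_\mu=\vec z_\mu\cdot\vec w$ thus satisfy $\eta_1=y$ and $\eta_2,\eta_3\le0$, and the first weight is

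$$
w_1=\tfrac12\,(y+\eta_2-\eta_3+\eta_4).
$$

The term $-\eta_3$ can only raise $w_1$, so we drop it. Since $\eta_2^2+\eta_4^2\le W^2-y^2$,

$$
w_1\ \ge\ \tfrac12\Big(y-\sqrt2\,\sqrt{W^2-y^2}\Big).
$$

The synapse is therefore excitatory whenever $y>W\sqrt{2/3}$. This threshold is exact. The choice $\eta_3=0$, $\eta_2=\eta_4=-y/2$ gives the solution $\vec w=y\,(0,1,\tfrac12,\tfrac12)$, which lacks the synapse and obeys the weight bound when $y\le W\sqrt{2/3}$. The general proof consists of the same two steps.

## III. GEOMETRY OF THE SOLUTION SPACE

**From a network to one neuron:** We use the model of Ref. [2]. Each driven neuron has a firing rate that relaxes towards $\Phi$ of a weighted sum of its presynaptic rates, and we are given $\mathcal P$ steady states of the network. Fix a target neuron with $\mathcal N\ge\mathcal P$ candidate synapses. In the $\mu$th steady state, let $y_\mu\ge0$ be its rate and let $z_{\mu m}$ be the rate of its $m$th presynaptic partner. The fixed-point equations for this neuron are

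$$
y_\mu=\Phi\Big(\sum_{m=1}^{\mathcal N}z_{\mu m}w_m\Big),\qquad \mu=1,\dots,\mathcal P. \tag{1}
$$

We call a solution *admissible* if $|\vec w|\le W$, where $W>0$ is given.

The matrix $z$ is fixed by the data, even when the presynaptic partners include other driven neurons or the target itself. Different targets therefore impose conditions on disjoint sets of weights. Provided that an admissible network exists, the possible weights onto any one neuron are exactly the admissible solutions of Eq. (1). This covers feedforward and recurrent networks alike.

**Three kinds of dimensions:** Assume that the rows of $z$ are orthonormal. Append rows to obtain an $\mathcal N\times\mathcal N$ orthogonal matrix $Z$, and set $\vec\eta=Z\vec w$. Then

$$
w_m=\sum_{\mu=1}^{\mathcal N}Z_{\mu m}\eta_\mu,\qquad |\vec w|=|\vec\eta|. \tag{2}
$$

Divide the indices into the constrained set $C=\{\mu\le\mathcal P: y_\mu>0\}$, the semi-constrained set $S=\{\mu\le\mathcal P:y_\mu=0\}$, and the unconstrained set $U=\{\mathcal P+1,\dots,\mathcal N\}$. Equation (1) reads $y_\mu=\Phi(\eta_\mu)$, which is equivalent to

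$$
\eta_\mu=y_\mu\ \text{ on } C,\qquad \eta_\mu\le0\ \text{ on } S,\qquad \eta_\mu\ \text{arbitrary on } U. \tag{3}
$$

Write $y=(\sum_\mu y_\mu^2)^{1/2}$. Admissible solutions exist if and only if $y\le W$, which we assume from now on.

## IV. CERTAIN SYNAPSES IN NETWORKS OF ANY SIZE

**The certainty condition:** Fix a synapse $m$. The correlation between its presynaptic and postsynaptic activity is

$$
e_y=\frac1y\sum_{\mu\in C}y_\mu z_{\mu m},
$$

with $e_y=0$ if $y=0$. Let $\sigma=1$ if $e_y\ge0$ and $\sigma=-1$ otherwise. Let

$$
A=\{\mu\in S:\ \sigma z_{\mu m}>0\}
$$

be the set of silent patterns in which the presynaptic activity has sign $\sigma$, and define

$$
e_{s*}^2=\sum_{\mu\in A}z_{\mu m}^2,\qquad e_u^2=\sum_{\mu\in U}Z_{\mu m}^2=1-\sum_{\mu=1}^{\mathcal P}z_{\mu m}^2,\qquad q=\sqrt{e_{s*}^2+e_u^2}.
$$

The main theorem of Ref. [2] is the following statement.

*The weight $w_m$ is nonzero in every admissible solution if and only if*

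$$
y>y_{\rm cr}\equiv W\sqrt{\frac{e_{s*}^2+e_u^2}{e_y^2+e_{s*}^2+e_u^2}}, \tag{4}
$$

*and in that case it always has the sign of $e_y$.*

When $e_y=q=0$ the ratio is undefined, and we set $y_{\rm cr}=W$. We prove the theorem by showing that

$$
\min_{\text{admissible }\vec w}\ \sigma w_m\;=\;y|e_y|-q\sqrt{W^2-y^2}, \tag{5}
$$

and that $w_m=0$ is attained whenever this minimum is not positive (Appendix A). The first term is the part of the weight that the responses dictate. The second is the most that can be cancelled with the remaining weight budget. For a certain synapse, their difference is its smallest possible strength.

**Equivalent forms:** For $e_y\neq0$, solving Eq. (4) for $W$ gives the condition $W<W_{\rm cr}=y\sqrt{1+e_y^2/q^2}$, with $W_{\rm cr}=\infty$ if $q=0$.

Ref. [2] also writes the result using four angles. The parts of the unit vector $(Z_{\mu m})_\mu$ on $C$, $S$ and $U$ have lengths $\cos\theta$, $\sin\theta\cos\phi$ and $\sin\theta\sin\phi$. The angle between the first part and $(y_\mu)_{\mu\in C}$ is $\alpha$, and $\cos^2\gamma$ is the fraction of the second part's squared length that lies on $A$. Substituting

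$$
e_y=\cos\theta\cos\alpha,\qquad e_{s*}^2=\sin^2\theta\cos^2\phi\cos^2\gamma,\qquad e_u=\sin\theta\sin\phi
$$

into Eq. (4) gives their angular formula.

## V. INCLUDING NOISE

Now consider a feedforward neuron whose presynaptic activity is known exactly. We accept all weights with $|\vec w|\le W$ and

$$
\sum_{\mu=1}^{\mathcal P}\big(\Phi(\eta_\mu)-y_\mu\big)^2\le\varepsilon^2.
$$

Suppose that $e_y\ne0$, and that $\varepsilon<y_\mu$ for all $\mu\in C$, so that the error cannot silence an active response. Put $g^2=e_y^2+q^2$. Then every accepted weight vector has $\sigma w_m>0$ if

$$
y>y_{\rm cr}+\varepsilon\kappa,\qquad \kappa^2=1+\frac{e_y^2(1-g^2)}{g^4}, \tag{6}
$$

whereas some accepted weight vector has $w_m=0$ if $y\le y_{\rm cr}+\varepsilon$ (Appendix B).

The second statement is the lower bound of Ref. [2]. The threshold in Eq. (6) appears in Appendix C of that paper as a leading-order approximation in $\varepsilon$. The upper bound proved there is

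$$
\sqrt{y_{\rm cr}^2+\varepsilon^2\kappa_0^2}+\varepsilon\kappa_0,\qquad \kappa_0^2=\kappa^2+\frac{e_y^2e_{s*}^2}{g^4},
$$

which is strictly larger for $\varepsilon>0$. Equation (6) therefore implies and improves that bound. Appendix B also explains how to allow larger errors and negative measured responses.

## VI. DISCUSSION

The certainty condition comes from a competition between two parts of one sum. The constrained dimensions contribute a fixed amount to the weight. The dimensions in $A\cup U$ can all oppose that contribution, and they draw on a common norm budget. Treating them together removes the need to optimize how the budget is shared, which was the calculus step in the original derivation. It also explains why $e_{s*}$ and $e_u$ enter Eq. (4) only through the sum of their squares.

Orthonormality makes the weight bound a ball in the coordinates of Eq. (3). For correlated patterns, our inequality still gives the conservative condition of Ref. [2] (Appendix A), but the bound need not be attained. Exact answers in that setting call for methods such as those of Ref. [3]. We have also left aside noise in recurrent networks, where errors alter the presynaptic patterns themselves.

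## APPENDICES

### A. Proof of the certainty condition

Set $a_\mu=\sigma Z_{\mu m}$ and $F=A\cup U$. By definition, $\sum_{C}a_\mu y_\mu=y|e_y|$ and $\sum_Fa_\mu^2=q^2$. Also, $a_\mu>0$ on $A$ and $a_\mu\le0$ on $S\setminus A$.

**A bound on every solution:** By Eqs. (2) and (3), every admissible solution satisfies

$$
\sigma w_m\;=\;y|e_y|+\sum_{\mu\in S\setminus A}a_\mu\eta_\mu+\sum_{\mu\in F}a_\mu\eta_\mu\;\ge\;y|e_y|-q\sqrt{W^2-y^2}. \tag{A.1}
$$

Indeed, each term of the first sum is a product of two non-positive numbers. The second sum is bounded by the Cauchy–Schwarz inequality, since $\sum_F\eta_\mu^2\le W^2-y^2$.

**A ray that attains the bound:** For $t\ge0$, take

$$
\eta_\mu=y_\mu\ \text{ on } C,\qquad \eta_\mu=0\ \text{ on } S\setminus A,\qquad \eta_\mu=-t\,a_\mu\ \text{ on } F.
$$

This satisfies Eq. (3) because $a_\mu>0$ on $A$, and it has

$$
\sigma w_m=y|e_y|-tq^2,\qquad |\vec w|^2=y^2+t^2q^2. \tag{A.2}
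$$

As $t$ runs from $0$ to $\sqrt{W^2-y^2}/q$, the solution remains admissible, and $\sigma w_m$ takes every value from $y|e_y|\ge0$ down to the bound in Eq. (A.1). If $q=0$, these two values coincide and $t=0$ suffices. This proves Eq. (5).

If the bound is positive, then $w_m$ has sign $\sigma$ in every admissible solution. Otherwise the ray contains an admissible solution with $w_m=0$. The synapse is thus certain if and only if

$$
y|e_y|>q\sqrt{W^2-y^2}.
$$

For $e_y\ne0$, squaring gives Eq. (4). For $e_y=0$, both this inequality and Eq. (4) fail, since then $y_{\rm cr}=W\ge y$. This completes the proof. ∎

*A remark on non-orthogonal patterns:* Let $z$ have rank $\mathcal P$ and largest singular value $\lambda$. Form $Z$ by appending $\lambda$ times an orthonormal basis of the kernel of $z$. Then Eq. (3) still holds, $|\vec\eta|\le\lambda W$, and $w_m=\sum_\mu (Z^{-1})_{m\mu}\eta_\mu$. Define $e_y$, $\sigma$, $A$ and $q^2=\sum_Fa_\mu^2$ using the coefficients $(Z^{-1})_{m\mu}$ in place of $Z_{\mu m}$. Equation (A.1) then holds with $\lambda W$ in place of $W$, so the correspondingly modified Eq. (4) is sufficient for certainty.

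### B. Proof of the bounds with noise

**Upper bound:** Keep the notation of Appendix A, and put $\hat y_\mu=y_\mu/y$ and $B=C\cup(S\setminus A)$. Suppose that an accepted weight vector has $\sigma w_m\le0$. Let $\delta_\mu=\Phi(\eta_\mu)-y_\mu$ and $r=(\sum_F\eta_\mu^2)^{1/2}$.

On $C$, the assumption $\varepsilon<y_\mu$ forces $\eta_\mu>0$, so $\eta_\mu=y_\mu+\delta_\mu$. On $S\setminus A$ we have $\eta_\mu\le\delta_\mu$ and $a_\mu\le0$. The argument for Eq. (A.1) therefore gives

$$
qr\ \ge\ y|e_y|+\sum_{\mu\in B}a_\mu\delta_\mu. \tag{B.1}
$$

Next let $h=\sum_C\hat y_\mu\eta_\mu=y+\sum_B\hat y_\mu\delta_\mu$. Since $h^2+r^2\le W^2$, Cauchy–Schwarz gives $qh+|e_y|r\le gW$. Multiplying by $q$ and using Eq. (B.1),

$$
qgW\ \ge\ g^2y+\sum_{\mu\in B}\big(q^2\hat y_\mu+|e_y|a_\mu\big)\delta_\mu. \tag{B.2}
$$

We have $\sum_B\hat y_\mu^2=1$, $\sum_B\hat y_\mu a_\mu=|e_y|$ and $\sum_Ba_\mu^2=1-q^2$. The squares of the coefficients of $\delta_\mu$ thus add up to

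$$
q^4+2q^2e_y^2+e_y^2(1-q^2)=g^4+e_y^2(1-g^2)=g^4\kappa^2.
$$

The sum in Eq. (B.2) is consequently at least $-\varepsilon g^2\kappa$. Dividing by $g^2$ yields

$$
y\le \frac{qW}{g}+\varepsilon\kappa=y_{\rm cr}+\varepsilon\kappa,
$$

which proves the sufficiency of Eq. (6).

**Lower bound:** Suppose that $y\le y_{\rm cr}+\varepsilon$. Since $\varepsilon<y$, the responses $(y-\varepsilon)\hat y_\mu$ have the same $e_y$ and $q$ as the measured ones, and their norm is at most $y_{\rm cr}\le W$. By Appendix A, they have an admissible solution with $w_m=0$. Its error relative to the measured responses is $\varepsilon$, so it is accepted.

**Larger errors and negative responses:** The upper bound used $\varepsilon<y_\mu$ only to ensure that $\eta_\mu>0$ on $C$. To remove this assumption we follow Ref. [2] and consider the responses that may have been silenced.

Given any accepted weight vector, let $T$ consist of the indices with $y_\mu<0$ and those with $y_\mu>0\ge\eta_\mu$. Replace $y_\mu$ by zero on $T$. For each $\mu\in T$,

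$$
\big(\Phi(\eta_\mu)-y_\mu\big)^2\ge\Phi(\eta_\mu)^2+y_\mu^2,
$$

so the squared error relative to the modified responses is at most $\varepsilon_T^2=\varepsilon^2-\sum_Ty_\mu^2$. All remaining active patterns have $\eta_\mu>0$, so the upper bound applies to the modified data.

It is therefore enough to check each set $T$ that contains all negative responses and has $\varepsilon_T^2\ge0$. If the modified data satisfy Eq. (6) with error $\varepsilon_T$ for every such set, always with nonzero $e_y$ of the same sign, then the synapse is certain and has that sign.
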